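\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\crr}{\operatorname{cr}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{A Cross-Ratio Criterion for Vanilla Feedforward Networks to Discretize Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leaky-ReLU networks of width $d$ approximate the flow maps of $d$-dimensional dynamical systems. Duan, Li, Ji and Cai derived this from the fact that networks of width one approximate all monotone functions. They left open which other activations have this property, naming $\tanh x$, $\ln(1+e^x)$, $\sin x$, $x^2$ and $\mathrm{ReLU}^2(x)$. We answer the question for every continuous activation that turns or flattens only at its extreme values, with no smoothness assumption. The property holds if and only if the activation raises the cross-ratio of some four points and lowers that of some other four. It therefore holds for GELU, SiLU and every nonaffine homeomorphism of the line. When it fails, the worst-case error over networks of all depths is at least $1/6$, and this constant is sharp. All five named activations fail, with error exactly $1/4$.
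\end{abstract}

\section{Introduction}

The universal approximation property of neural networks usually depends little on the activation function. Wide networks need only a nonpolynomial activation \cite{Leshno}. Deep networks with a few spare neurons need only a nonaffine one that is smooth somewhere with nonzero derivative \cite{KL}. Spare neurons are not always wanted, however. A network that models a dynamical system in $\R^d$ \cite{E} should carry a state of dimension $d$ from layer to layer.

Duan, Li, Ji and Cai \cite{DLJC} proved that leaky-ReLU networks of width exactly $d$, without skip connections, approximate flow maps in $\R^d$. The activation enters their proof through one fact: networks of width one approximate every continuous monotone function on a compact interval. They showed that ReLU lacks this property, and that it passes to activations from which leaky-ReLU can be recovered by zooming in on a corner or out to two asymptotes. The remaining cases were left open \cite[Section 4]{DLJC}. This leads to the following question:
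\begin{quotation}
\emph{For which activations do networks of width one approximate all continuous monotone functions?}
\end{quotation}

\textbf{Contribution.} We give a necessary and sufficient condition, valid for all continuous strictly monotone activations and also for nonmonotone ones such as $\sin x$ and GELU. An activation that changes cross-ratios in only one direction cannot succeed, and we prove sharp lower bounds on its error that hold at every depth. The main result is that there is no other obstruction. Two quadruples of points, one whose cross-ratio goes up and one whose cross-ratio goes down, are enough for universal approximation of monotone functions, and hence of flow maps in every dimension. The activation may even have zero derivative almost everywhere.

\textbf{Related works.} The width-one property of leaky-ReLU is a basic tool in the study of minimum width \cite{Cai,Hwang}. Hwang \cite{Hwang} approximates diffeomorphisms of $\R^d$ at width $d$ with leaky-ReLU, and uses additional neurons for general activations. Yang, Zhou and Zhou \cite{YZZ} extend his width bound to the parametrized ELU and SELU families, which contain functions with a corner. Shin, Kim, Hwang and Park \cite{SKHP} show that every nonaffine analytic activation approximates the identity and a single step at width one. We borrow their device of iterating a map to create a step. Our results show that one step is not enough for monotone functions. For continuous-time networks in one dimension, see Li, Lin and Shen \cite{LLS}.

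The obstruction comes from one-dimensional dynamics, where it is classical that maps with negative Schwarzian derivative are closed under composition and expand cross-ratios \cite{Singer,dMvS}. The closest results to our converse that we know are Loewner's study of transformation semigroups through their infinitesimal generators \cite{Loewner}, and the classification of continuously transitive groups of circle homeomorphisms by Giblin and Markovic \cite{GM}. In our setting neither generators nor inverses are given.

\textbf{Outline.} Section \ref{sec:main} contains the statements and the plan of the argument, and Section \ref{sec:proof} contains the proofs. Examples and limitations are treated in Section \ref{sec:disc}, and Section \ref{sec:conc} concludes.

\section{Notations and main results}\label{sec:main}

\subsection{Neural networks}

Throughout, $\sigma:\R\to\R$ is continuous. A $\sigma$-network of width $d$ is a map
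\[
f=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,\qquad L\ge0,
\]
where the $A_k:\R^d\to\R^d$ are affine and $\sigma$ acts on each coordinate. Let $\mathcal N_d^\sigma$ be the set of these maps, with no bound on the depth or the weights.

We call $\sigma$ \emph{monotone universal} if every continuous monotone function on a compact interval is a uniform limit of elements of $\mathcal N_1^\sigma$. The worst-case error is
\[
E(\sigma)=\sup_u\ \inf_{f\in\mathcal N_1^\sigma}\ \max_{x\in[0,1]}|f(x)-u(x)|,
\]
where $u$ ranges over the continuous nondecreasing functions with $u(0)=0$ and $u(1)=1$. Thus $\sigma$ is monotone universal exactly when $E(\sigma)=0$.

The following assumption is needed only for the negative results.

\begin{assumption}\label{as}
The function $\sigma$ is strictly monotone on each component of the open set $U_\sigma=\{x:\inf\sigma<\sigma(x)<\sup\sigma\}$.
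\end{assumption}

It holds for all strictly monotone activations, and for ReLU, $\mathrm{ReLU}^2$, $x^2$, $\sin x$, GELU and SiLU.

\subsection{Cross-ratios}

The cross-ratio of a strictly monotone quadruple is
\[
\crr(x_1,x_2,x_3,x_4)=\frac{(x_3-x_2)(x_4-x_1)}{(x_2-x_1)(x_4-x_3)}.
\]
It is unchanged by invertible affine maps and by reversing the order of the points. We apply scalar functions to tuples coordinatewise.

\begin{definition}
A continuous function $g$ \emph{raises a cross-ratio} if there is an increasing quadruple $x$, contained in an open interval on which $g$ is strictly monotone, such that $\crr(g(x))>\crr(x)$. It \emph{lowers a cross-ratio} if there is such a quadruple with $\crr(g(x))<\crr(x)$.
\end{definition}

For concrete activations we use a classical test \cite[Section IV.1]{dMvS}. Let $g$ be $C^3$ with $g'\neq0$ on an open interval, and let $Sg=g'''/g'-\frac32(g''/g')^2$ be its Schwarzian derivative. On that interval, $g$ lowers no cross-ratio if and only if $Sg\le0$, and it raises none if and only if $Sg\ge0$.

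\subsection{Activation functions that discretize dynamical systems}

\begin{theorem}\label{th:main}
If a continuous function $\sigma$ raises a cross-ratio and lowers a cross-ratio, then it is monotone universal. Under Assumption \ref{as}, the converse also holds.
\end{theorem}

When the criterion fails, the error is bounded below by an absolute constant.

\begin{theorem}\label{th:gap}
Let $\sigma$ satisfy Assumption \ref{as}.
\begin{itemize}
\item[1)] If $\sigma$ lowers no cross-ratio, then $E(\sigma)\ge1/4$. This applies, with equality, to $\tanh x$, $\ln(1+e^x)$, $\sin x$, $x^2$ and $\mathrm{ReLU}^2(x)$.
\item[2)] If $\sigma$ raises no cross-ratio, then $E(\sigma)\ge1/6$. This applies, with equality, to $\tan(\max(-1,\min(x,1)))$.
\end{itemize}
\end{theorem}

For invertible activations the answer is simpler.

\begin{corollary}\label{co:mono}
Let $\sigma:\R\to\R$ be continuous and strictly monotone. Then
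\[
E(\sigma)=\begin{cases}
0,&\text{if $\sigma$ lowers a cross-ratio},\\
1/2,&\text{if $\sigma$ is affine},\\
1/4,&\text{otherwise}.
\end{cases}
\]
Every nonaffine homeomorphism of $\R$ onto $\R$ is monotone universal.
\end{corollary}

As in \cite{DLJC}, a \emph{flow map} is the map $x(0)\mapsto x(\tau)$ of an equation $\dot x=v(x,t)$ in $\R^d$, where $v$ is bounded, Lipschitz in $x$, piecewise smooth in $t$, and jointly continuous on each piece. Theorem 1 of \cite{DLJC} states that leaky-ReLU networks of width $d$ approximate every flow map uniformly on compact sets. We can now say when leaky-ReLU may be replaced by $\sigma$.

\begin{corollary}\label{co:flow}
Let $\sigma$ satisfy Assumption \ref{as}. Then $\mathcal N_d^\sigma$ approximates every flow map uniformly on compact sets, for every $d\ge1$, if and only if $\sigma$ raises a cross-ratio and lowers a cross-ratio.
\end{corollary}

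Most of the work goes into the first statement of Theorem \ref{th:main}. Its proof has three steps.

\textbf{Step 1. Reduce the problem to fixed points.} Iterating a map with many fixed points creates a jump while keeping many values apart. We use this to add one stair to a staircase, and we use staircases to interpolate one more point. Universality follows by induction.

\textbf{Step 2. Obtain regularity from the failure of universality.} If a one-sided derivative fails to exist somewhere, Step 1 applies at once. Otherwise the two cross-ratio inequalities become inequalities between derivatives at pairs of points. We also prove that either the networks approximate M\"obius maps, or they are affine near every point with a finite positive derivative.

\textbf{Step 3. Create the fixed points.} In the first case, M\"obius maps let us apply the two inequalities alternately at widely separated scales. In the second case, an affine piece supplies a whole interval of fixed points.

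\section{Proof of the results}\label{sec:proof}

\subsection{Preliminary properties of monotone networks}

One step of the proof passes to inverse maps, so we work with a class of families that is stable under inversion.

\begin{definition}[Systems]
A \emph{system} is a family $\Gamma$ of continuous strictly increasing functions, each defined on an open interval. It must contain the increasing affine maps and be closed under restriction to open subintervals, under composition where defined, and under the reflection $g(x)\mapsto-g(-x)$.
\end{definition}

The inverses of the maps of a system form a system $\Gamma^{-1}$. The strictly increasing restrictions of elements of $\mathcal N_1^\sigma$ to open intervals form a system $\Gamma_\sigma$.

\begin{definition}[Limits]
A real function $\pi$ on a subset of $\R$ is a \emph{limit} of $\Gamma$ if, for every finite subset $X$ of its domain and every $\varepsilon>0$, some $g\in\Gamma$ is defined on $X$ and satisfies $|g-\pi|<\varepsilon$ there. The system is \emph{dense} if every strictly increasing function on a finite set is a limit.
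\end{definition}

\begin{proposition}\label{pr}
Let $\Gamma$ be a system.
\begin{itemize}
\item[1)] Limits are nondecreasing. The class of limits is closed under pointwise convergence and under composition.
\item[2)] $\Gamma$ is dense if and only if $\Gamma^{-1}$ is dense.
\item[3)] If $\Gamma_\sigma$ is dense, then $\sigma$ is monotone universal.
\end{itemize}
\end{proposition}

\begin{proof}
1) Only composition needs an argument. To approximate $\pi_2\circ\pi_1$ on $X$, first choose $g_2\in\Gamma$ close to $\pi_2$ on $\pi_1(X)$. Since $g_2$ is continuous on an open interval containing $\pi_1(X)$, we can then choose $g_1\in\Gamma$ such that $g_2\circ g_1$ is defined and close to $g_2\circ\pi_1$ on $X$.

2) Suppose that $\Gamma$ is dense. Let $x,y$ be increasing $n$-tuples and let $\varepsilon$ be small. Density, applied to $2n$ points, gives $g\in\Gamma$ with $g(y_i-\varepsilon)<x_i<g(y_i+\varepsilon)$ for all $i$. Then $|g^{-1}(x_i)-y_i|<\varepsilon$.

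3) It suffices to approximate a strictly increasing $u$. Take a partition on which the increments of $u$ are below $\varepsilon$. An increasing network that is within $\varepsilon$ of $u$ at the nodes is within $2\varepsilon$ of $u$ between them.
\end{proof}

The first statement of Theorem \ref{th:main} is therefore a special case of the following result, proved in Section \ref{ss:dense}.

\begin{theorem}\label{th:system}
A system is dense if it contains a map that raises a cross-ratio and a map that lowers a cross-ratio.
\end{theorem}

\subsection{Approximation power of maps with many fixed points}

\begin{lemma}\label{le:fixed}
Suppose that for every $k$ there are a compact interval $I$, a continuous limit $K:I\to I$ of $\Gamma$, and a point $z\in I$ such that $K(z)>z$ and $K$ has at least $k$ fixed points to the left of $z$. Then $\Gamma$ is dense.
\end{lemma}

\begin{proof}
We prove two statements together by induction on $n$.
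\begin{itemize}
\item[$(T_n)$] Every strictly increasing function on $n$ points is a limit.
\item[$(S_n)$] There are $s_0<\dots<s_n$ and $\ell_1<\dots<\ell_n$ such that the staircase equal to $\ell_i$ on $B_i=(s_{i-1},s_i)$, defined on $\bigcup_iB_i$, is a limit.
\end{itemize}
Affine maps give $(T_1)$, $(T_2)$ and $(S_1)$. If $(T_n)$ and $(S_n)$ both hold, then by composition the levels $\ell_i$ can be replaced by any increasing $n$-tuple.

\emph{$(T_n)$ and $(S_n)$ imply $(S_{n+1})$ for $n\ge1$.}
Take $K$ and $z$ for $k=2n$. Let $s$ be the largest fixed point below $z$, and let $p_1<\dots<p_{2n-1}<s$ be further fixed points. Since $K$ is nondecreasing, its orbits are monotone, and its iterates converge pointwise to a limit $\pi$ of $\Gamma$. The map $\pi$ fixes $s$ and every $p_j$. On $(s,z]$ we have $K>\id$, so $\pi\ge z$ there. For $i<n$, choose a continuity point $c_i\in(p_{2i-1},p_{2i})$ of $\pi$. Then
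\[
\pi(c_1)<\dots<\pi(c_{n-1})<\pi(s-)<\pi(s+).
\]

Fix $p\in B_n$. We claim that the staircase with these $n+1$ levels on the intervals $B_1,\dots,B_{n-1},(s_{n-1},p),(p,s_n)$ is a limit. Let $X$ be a finite subset of these intervals, let $\delta>0$, and put $c_n=s$. By $(T_n)$ and $(S_n)$, some $g\in\Gamma$ is within $\delta$ of $c_i$ on $(X\cup\{p\})\cap B_i$ for each $i$. Add a constant to $g$ so that $g(p)=s$; the errors remain below $2\delta$. As $g$ is strictly increasing, points to the left of $p$ land strictly to the left of $s$, and points to the right of $p$ land strictly to the right of $s$. Hence $\pi\circ g$ converges on $X$ to the claimed staircase as $\delta\to0$.

\emph{$(T_n)$ and $(S_n)$ imply $(T_{n+1})$ for $n\ge2$.}
Write the given points as $x_1<q<x_2<\dots<x_n$ and their targets as $y_1<r<y_2<\dots<y_n$. We first find $g\in\Gamma$ with
\begin{equation}\label{eq:place}
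g(q)=s_1,\qquad g(x_i)\in B_i\quad(1\le i\le n).
\end{equation}
For $n=2$, an affine map of small slope does this. For $n\ge3$, leave out $x_2$ and apply $(T_n)$ to the other $n$ points. Send $q$ close to $s_1$, send $x_3$ close to $s_2$, and send each remaining $x_i$ close to the midpoint of $B_i$. After composing with an affine map close to the identity, we have $g(q)=s_1$ and $g(x_3)=s_2$ exactly. Strict monotonicity now forces $g(x_2)\in B_2$. A dilation about $s_1$ by a factor slightly above one moves $g(x_3)$ into $B_3$ and gives \eqref{eq:place}.

Choose $\delta>0$ such that $g(x_i)\pm\delta\in B_i$ for all $i$, $s_1-\delta\in B_1$ and $s_1+\delta\in B_2$. Let $0<\varepsilon<\min(r-y_1,y_2-r)$. Take $h\in\Gamma$ that is within $\varepsilon$ of the staircase with levels $y_1,\dots,y_n$ at these $2n+2$ points. Then $h(s_1-\delta)<r<h(s_1+\delta)$, so $h(s_1+t)=r$ for some $|t|<\delta$. The map $x\mapsto h(g(x)+t)$ sends $q$ to $r$. By monotonicity of $h$, it sends each $x_i$ to within $\varepsilon$ of $y_i$.
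\end{proof}

\subsection{One-sided derivatives and cross-ratios}

We allow the right derivative $g'_+$ to take any value in $[0,\infty]$.

\begin{lemma}\label{le:rough}
If some $g\in\Gamma$ has no right derivative at some point, then $\Gamma$ is dense.
\end{lemma}

\begin{proof}
After affine changes, the point is $0$, $g(0)=0$, and
\[
\liminf_{x\downarrow0}g(x)/x<1<\limsup_{x\downarrow0}g(x)/x.
\]
Choose $0<z<R$ with $g(z)>z$ and $g(R)<R$. Then $g$ maps $[0,R]$ into itself and has infinitely many fixed points in $(0,z)$. Lemma \ref{le:fixed} applies.
\end{proof}

The next lemma is a Baire category argument of the kind used for the Denjoy--Clarkson property of derivatives \cite{Clarkson}.

\begin{lemma}\label{le:baire}
Let $g$ be continuous and nondecreasing on an open interval, with a right derivative at every point. If $g'\le M<\infty$ almost everywhere, then $g$ is $M$-Lipschitz.
\end{lemma}

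\begin{proof}
Let $Z$ be the relatively closed set of points that have no neighborhood on which $g$ is $M$-Lipschitz. Suppose that $Z\ne\emptyset$. Off $Z$ we have $g'_+\le M$. The function $g'_+$ is locally a pointwise limit of continuous functions. By Baire's theorem, its restriction to $Z$ is continuous, as a map into $[0,\infty]$, at some $x_0\in Z$.

If $g'_+(x_0)<\infty$, then $g'_+$ is bounded near $x_0$. A continuous function with bounded right derivative is Lipschitz. Thus $g$ is the integral of $g'$ near $x_0$, and it is $M$-Lipschitz there. This contradicts $x_0\in Z$.

If $g'_+(x_0)=\infty$, then $g'_+>M$ on $Z\cap W$ for some open interval $W\ni x_0$. Hence $Z\cap W$ has measure zero, and there is $y\in W\setminus Z$ with $y>x_0$. Put $e=\max(Z\cap[x_0,y])$. Then $g$ is $M$-Lipschitz on $[e,y]$, so $g'_+(e)\le M$. This is again a contradiction.
\end{proof}

Call $a$ a \emph{regular point} of $g$ if the two-sided derivative $g'(a)$ exists and $0<g'(a)<\infty$. For distinct regular points $a,b$, put
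\[
D_g(a,b)=\frac{g'(a)\,g'(b)\,(b-a)^2}{(g(b)-g(a))^2}.
\]

\begin{lemma}\label{le:D}
Let $g$ be continuous and strictly increasing on an open interval, with a right derivative at every point. Then its regular points are dense. If $g$ lowers a cross-ratio, then $D_g>1$ at some pair of regular points. If $g$ raises a cross-ratio, then $D_g<1$ at some such pair.
\end{lemma}

\begin{proof}
Almost every point is either regular or has $g'=0$. On an interval without regular points, Lemma \ref{le:baire} with $M=0$ would make $g$ constant. So the regular points are dense.

Suppose that $D_g\le1$ at all regular pairs. Given $x_0$, fix a regular point $b\ne x_0$. The inequality $D_g(a,b)\le1$ bounds $g'(a)$ for almost all $a$ near $x_0$. By Lemma \ref{le:baire}, $g$ is locally Lipschitz. For any increasing quadruple $x$, we may therefore integrate:
\begin{align*}
\ln\Big(1+\frac1{\crr(g(x))}\Big)
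&=\int_{x_1}^{x_2}\!\!\int_{x_3}^{x_4}\frac{g'(a)g'(b)}{(g(b)-g(a))^2}\,db\,da\\
&\le\int_{x_1}^{x_2}\!\!\int_{x_3}^{x_4}\frac{db\,da}{(b-a)^2}
=\ln\Big(1+\frac1{\crr(x)}\Big).
\end{align*}
Thus $g$ lowers no cross-ratio, which proves the second claim. For the last claim, apply the second to $g^{-1}$. This map also has right derivatives everywhere, and $D_{g^{-1}}(g(a),g(b))=1/D_g(a,b)$.
\end{proof}

\subsection{Approximate M\"obius maps by networks}

Let $\mu_T(x)=x/(1-Tx)$ be the time-$T$ flow map of $\dot x=x^2$. The proof below combines the nearest-point argument of Bony and Brezis for invariant sets \cite{Bony,Brezis} with the compactness method for improving flatness that is familiar from regularity theory.

\begin{lemma}\label{le:mobius}
For every system $\Gamma$, at least one of the following holds.
\begin{itemize}
\item[(M)] For every $T<1$, the map $\mu_T$ on $[0,1]$ is a limit.
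\item[(A)] Every $g\in\Gamma$ is affine near each of its regular points.
\end{itemize}
\end{lemma}

\begin{proof}
Assume that (M) fails. We derive an inequality satisfied by all maps of $\Gamma$, and then show that it forces (A).

\emph{The inequality.}
There are $T<1$ and an increasing tuple $x\in[0,1]^n$ such that $\mu_T(x)$ lies outside
\[
\mathcal R=\overline{\{g(x):g\in\Gamma\text{ is defined on }x\}}\subset\R^n.
\]
If $z\in\mathcal R$ and $g\in\Gamma$ is defined on $z$, then $g(z)\in\mathcal R$.

For $\theta\in[0,1]$, put $y(\theta)=\mu_{\theta T}(x)$ and $\rho(\theta)=\operatorname{dist}(y(\theta),\mathcal R)$. The function $\rho$ is Lipschitz and has a last zero $\theta_0<1$. For $\theta$ slightly above $\theta_0$, let $z\in\mathcal R$ be a nearest point to $y(\theta)$, and put $\lambda=y(\theta)-z$. The tuple $z$ is strictly increasing, since it is close to $y(\theta_0)$. The function $|y(\cdot)-z|^2$ touches $\rho^2$ from above at $\theta$. Hence, for almost every such $\theta$,
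\[
(\rho^2)'=2T\sum_i\lambda_iy_i^2\le2T\sum_i\lambda_iz_i^2+C\rho^2
\]
with a constant $C$. If the last sum always vanished, Gronwall's inequality would give $\rho=0$ just after $\theta_0$. We may therefore fix $\theta$, $z$ and $\lambda$ such that
\[
m:=\sum_i\lambda_iz_i^2\ne0.
\]

Because $z$ is a nearest point, $|g(z)-z-\lambda|\ge|\lambda|$ for every $g\in\Gamma$ defined on $z$. Equivalently,
\[
2\langle\lambda,g(z)-z\rangle\le|g(z)-z|^2.
\]
Affine maps close to the identity give $\sum\lambda_i=\sum\lambda_iz_i=0$. In particular, $\lambda$ has entries of both signs. If $\id+v\in\Gamma$ and $t\ne0$, then $\Gamma$ also contains the conjugate $x\mapsto x+v(a+tx)/t$; for $t<0$ this uses reflection. Consequently,
\begin{equation}\label{eq:bony}
\operatorname{sgn}(t)\sum_i\lambda_iv(a+tz_i)\le\frac1{2|t|}\sum_iv(a+tz_i)^2
\end{equation}
whenever the points $a+tz_i$ lie in the domain of $v$.

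\emph{Improvement of flatness.}
For $g\in\Gamma$ defined on $[a-r,a+r]$, let
\[
\beta_g(a,r)=\inf_A\ \frac1r\max_{|x-a|\le r}|A(g(x))-x|,
\]
where $A$ ranges over the increasing affine maps. We claim that there is $\varepsilon_0\in(0,1/2]$ such that
\begin{equation}\label{eq:decay}
\beta_g(a,r)<\varepsilon\le\varepsilon_0\quad\Longrightarrow\quad\beta_g(a,r/2)<\varepsilon/4.
\end{equation}
If not, affine normalization gives $\varepsilon_k\to0$ and $g_k=\id+\varepsilon_ku_k\in\Gamma$, with $|u_k|\le1$ on $[-1,1]$ and $\beta_{g_k}(0,1/2)\ge\varepsilon_k/4$. By \eqref{eq:bony},
\begin{equation}\label{eq:uk}
\operatorname{sgn}(t)\sum_i\lambda_iu_k(a+tz_i)\le\frac{n\varepsilon_k}{2|t|}
\end{equation}
whenever all the arguments lie in $[-1,1]$.

Pass to a subsequence along which $u_k\to u$ weak-$*$ in $L^\infty(-1,1)$. Let $\tilde u$ be the convolution of $u$ with a nonnegative smooth kernel of small support. Integrating \eqref{eq:uk} against the kernel and letting $k\to\infty$ gives
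\[
0\ge\operatorname{sgn}(t)\sum_i\lambda_i\tilde u(a+tz_i)=\operatorname{sgn}(t)\,\frac{mt^2}2\,\tilde u''(a)+O(|t|^3).
\]
Both signs of $t$ are allowed, so $\tilde u''=0$. Hence $u$ is affine.

The functions $w_k=u_k-u$ still satisfy \eqref{eq:uk}. They are uniformly bounded and tend to zero weak-$*$, so their primitives vanishing at $0$ tend to zero uniformly. Fix $\eta>0$ with $2\eta(z_n-z_1)\le1/2$. For an index $j$ and $|\xi|\le1/2$, put $a=\xi-tz_j$ in \eqref{eq:uk} and average over $t\in[\eta,2\eta]$:
\[
\lambda_jw_k(\xi)\le\frac{n\varepsilon_k}{2\eta}-\sum_{i\ne j}\frac{\lambda_i}\eta\int_\eta^{2\eta}w_k\big(\xi+t(z_i-z_j)\big)\,dt.
\]
The right side tends to zero uniformly in $\xi$. Using one positive and one negative $\lambda_j$, we obtain $w_k\to0$ uniformly on $[-1/2,1/2]$. On this interval, $g_k$ thus differs from the affine map $\id+\varepsilon_ku$ by $o(\varepsilon_k)$. So $\beta_{g_k}(0,1/2)=o(\varepsilon_k)$, a contradiction. This proves \eqref{eq:decay}.

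\emph{Conclusion.}
Let $a_0$ be a regular point of $g\in\Gamma$. For a small $r$ we have $\beta_g(a_0,r)<\varepsilon_0$, and by continuity the same holds for all $a$ near $a_0$. Put $r_j=2^{-j}r$. Iterating \eqref{eq:decay} gives $\beta_g(a,r_j)<4^{-j}\varepsilon_0$. For a corresponding map $A$, the second difference of $A\circ g$ at $a$ with step $r_j$ is at most $4^{1-j}\varepsilon_0r_j$ in modulus, and the increment of $A\circ g$ over $[a-r_j,a+r_j]$ is at least $r_j$. Therefore
\[
|g(a+r_j)-2g(a)+g(a-r_j)|\le4^{1-j}\varepsilon_0\big(g(a+r_j)-g(a-r_j)\big)=o(r_j^2),
\]
uniformly for $a$ near $a_0$. Thus $g''=0$ near $a_0$ in the sense of distributions, and (A) holds.
\end{proof}

\subsection{Proof of Theorem \ref{th:system}}\label{ss:dense}

\begin{proof}
By Lemma \ref{le:rough}, we may assume that every map in $\Gamma$ has right derivatives everywhere. By Lemma \ref{le:D}, $\Gamma$ then contains a map with $D_g>1$ at a regular pair, and a map with $D_g<1$ at a regular pair. After affine changes, each of these two maps fixes $0$ and $1$, and its regular pair is $(0,1)$. In this normalization $D_g=g'(0)g'(1)$. We verify the hypothesis of Lemma \ref{le:fixed} in both cases of Lemma \ref{le:mobius}.

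\emph{Case (M).}
Use the coordinate $t=\ln(x/(1-x))$ on $(0,1)$. The translation $t\mapsto t+c$ corresponds to $e^c\mu_{1-e^c}$, so it is a limit. A normalized map $g$ becomes a homeomorphism $G$ of $\R$ with
\[
\lim_{t\to-\infty}(G(t)-t)=\ln g'(0),\qquad\lim_{t\to+\infty}(G(t)-t)=-\ln g'(1).
\]

Let $\mathcal H$ be the set of increasing homeomorphisms $H$ of $\R$ that correspond to limits on $[0,1]$, and for which $H(t)-t$ tends to $0$ at $-\infty$ and to a finite number $\Delta(H)$ at $+\infty$. The set $\mathcal H$ is closed under composition, and $\Delta$ is additive. It contains $G-\ln g'(0)$, for which $\Delta=-\ln D_g$. Hence $\Delta$ is unbounded above and below on $\mathcal H$.

Starting from $F=\id$ and $k=0$, suppose that $F\in\mathcal H$ and $t_1<\dots<t_k$ satisfy
\[
(-1)^j(F(t_j)-t_j)>0,\qquad 1\le j\le k.
\]
Choose $H\in\mathcal H$ with $(-1)^{k+1}(\Delta(F)+\Delta(H))>0$. The maps $H_c(t)=H(t-c)+c$ lie in $\mathcal H$, have $\Delta(H_c)=\Delta(H)$, and tend pointwise to the identity as $c\to+\infty$. For large $c$, the map $H_c\circ F$ therefore keeps the $k$ strict inequalities. It satisfies the next one at every sufficiently large $t_{k+1}$.

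For each even $k$ we thus obtain a map $F$ with $F(t_k)>t_k$ and with at least $k-1$ fixed points to the left of $t_k$. In the original coordinate it is a continuous limit mapping $[0,1]$ onto itself. Lemma \ref{le:fixed} applies.

\emph{Case (A).}
Take a nonaffine $g\in\Gamma$. It has a regular point, and so it is affine on some maximal open interval. This interval has an endpoint inside the domain of $g$. After a reflection and affine changes, that endpoint is $0$ and $g(x)=x$ for small $x\le0$. Put $\kappa=g'_+(0)\in[0,\infty]$. If $\kappa=1$, then $0$ is regular, and (A) contradicts maximality. So $\kappa\ne1$.

All our present hypotheses hold equally for $\Gamma^{-1}$, and inversion replaces $\kappa$ by $1/\kappa$. By Proposition \ref{pr}, we may assume $\kappa<1$. As $r\downarrow0$, the maps $g(rx)/r$ converge to $\min(x,\kappa x)$. The iterates of this function converge to $\min(x,0)$. Hence $\min(x,1)$ is a limit on $\R$.

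Next take a normalized $h\in\Gamma$ with $h'(0)h'(1)<1$. Replacing $h(x)$ by $1-h(1-x)$ if necessary, we have $h'(0)<1$. By (A), the map $P=h/h'(0)$ is the identity near $0$, while $P(1)>1$. Then $K=\min(P,1)$ is a continuous limit that maps $[0,1]$ into itself. It fixes every point near $0$, and $K(z)=1>z$ for $z$ slightly below $1$. Lemma \ref{le:fixed} applies again.
\end{proof}

\subsection{Lower bounds for networks of any depth}

Networks with a nonmonotone activation may fold the input interval. The next lemma finds subintervals on which they do not.

\begin{lemma}\label{le:unfold}
Let $\sigma$ satisfy Assumption \ref{as}. Let $a<b$, and let $f\in\mathcal N_1^\sigma$ satisfy $f(a)<f(x)<f(b)$ for all $x\in(a,b)$. Then $f$ is strictly increasing on $[a,b]$. If $\sigma$ lowers no cross-ratio, then $\crr(f(x))\ge\crr(x)$ for all increasing quadruples $x$ in $[a,b]$. If $\sigma$ raises none, the reverse inequality holds.
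\end{lemma}

\begin{proof}
Let $h=\sigma\circ p$ be the output of a hidden layer, with preactivation $p$. Since $f$ is a function of $h$, we have $h(a)\ne h(b)$, and $h$ takes neither of these values on $(a,b)$. By continuity, its values on $(a,b)$ lie strictly between them. Hence $p$ maps $(a,b)$ into $U_\sigma$, and so into one component of $U_\sigma$. On $(a,b)$, the network is therefore a composition of invertible affine maps and strictly monotone pieces of $\sigma$. The claims follow on $(a,b)$, and they extend to the endpoints by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
1) Fix $e<1/4$ and a small $\delta>0$. Choose a target $u$ that equals $1/2$ on $[\delta,1-\delta]$, and suppose that $|f-u|\le e$ on $[0,1]$. Then $f>f(0)$ on $[\delta,1]$ and $f<f(1)$ on $[0,1-\delta]$. Let $a$ be the last point of $[0,1]$ where $f=f(0)$, and let $b$ be the first where $f=f(1)$. Then $a<\delta$ and $b>1-\delta$, and Lemma \ref{le:unfold} applies. For $x=(a,\delta,1-\delta,b)$ it gives
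\[
\frac{(1-2\delta)^2}{\delta^2}\le\crr(x)\le\crr(f(x))\le\frac{2e(1+2e)}{(1/2-2e)^2}.
\]
This is false for small $\delta$, whatever the network. Hence $E(\sigma)\ge1/4$.

On their intervals of strict monotonicity, $\tanh x$, $\ln(1+e^x)$, $\sin x$ and $x^2$ have Schwarzian derivatives
\[
-2,\qquad-\tfrac12\big(1-(1+e^{-x})^{-2}\big),\qquad-1-\tfrac32\tan^2x,\qquad-\frac3{2x^2}.
\]
The last formula also covers $\mathrm{ReLU}^2$. All are negative, so the lower bound applies.

For the upper bound, suppose that a staircase with two levels is a limit of $\Gamma_\sigma$. Given a target $u$ and $\varepsilon>0$, choose $[c-\delta,c+\delta]\subset(0,1)$ on which $|u-1/2|<\varepsilon$. After affine changes, we obtain a network that increases on $[0,1]$, is within $\varepsilon$ of $1/4$ on $[0,c-\delta]$, and is within $\varepsilon$ of $3/4$ on $[c+\delta,1]$. Its error is at most $1/4+2\varepsilon$. Thus $E(\sigma)\le1/4$.

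Such a staircase exists whenever $\sigma$ is strictly increasing and bounded below. Indeed, $g(x)=-\sigma(-\sigma(x))$ is then bounded and strictly increasing, so $g(kx)$ converges to a step as $k\to\infty$. This covers $\tanh x$ and $\ln(1+e^x)$. For $\sin x$, the iterates of $\sin(\pi x/2)$ converge on $(-1,1)$ to $\operatorname{sgn}x$. For $x^2$ and $\mathrm{ReLU}^2$, the iterates of $1-(1-x^2)^2$ converge on $(0,1)$ to a step at $(\sqrt5-1)/2$.

2) Fix $e<1/6$. Choose a target $u$ equal to $1/3$ on $[1/4,1/2-\delta]$ and to $2/3$ on $[1/2+\delta,3/4]$. Suppose that $|f-u|\le e$, and define $a,b$ as before. Then $a<1/4$ and $b>3/4$. For $x=(a,1/2-\delta,1/2+\delta,b)$, Lemma \ref{le:unfold} gives
\[
\frac{1/3-2e}{1+2e}\le\crr(f(x))\le\crr(x)\le\frac{2\delta}{(1/4-\delta)^2}.
\]
This is false for small $\delta$, so $E(\sigma)\ge1/6$.

Now let $\sigma$ be the clipped tangent. It raises no cross-ratio, since $S\tan=2$. The iterates of $\sigma/\tan1$ are nondecreasing. They converge to $-1$ on $(-\infty,-1]$, to $0$ on $(-1,1)$, and to $1$ on $[1,\infty)$. Given a target $u$, use affine maps to put the two jumps at points where $u=1/3$ and $u=2/3$, and to make the levels $1/6$, $1/2$ and $5/6$. The uniform errors of the resulting networks tend to $1/6$.
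\end{proof}

\subsection{Proof of Theorem \ref{th:main} and its corollaries}

\begin{proof}[Proof of Theorem \ref{th:main}]
On any open interval where $\sigma$ is strictly monotone, either $\sigma$ or $-\sigma$ belongs to $\Gamma_\sigma$. Sufficiency therefore follows from Theorem \ref{th:system} and Proposition \ref{pr}. Necessity follows from Theorem \ref{th:gap}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:mono}]
We may assume that $\sigma$ is increasing. Suppose that it raises no cross-ratio. For an increasing quadruple $x$ and $y=\sigma(x)$, we then have
\[
\frac{y_3-y_2}{y_2-y_1}\le\crr(y)\le\crr(x)\longrightarrow\frac{x_3-x_2}{x_2-x_1}\qquad(x_4\to+\infty).
\]
So $\sigma$ is concave. The same argument applied to $-\sigma(-x)$ shows that $\sigma$ is convex, and hence affine. Thus a nonaffine $\sigma$ always raises a cross-ratio, and $E(\sigma)=0$ if it also lowers one. If $\sigma$ is nonaffine and onto $\R$, then $\sigma^{-1}$ raises a cross-ratio too, which means that $\sigma$ lowers one.

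Suppose next that $\sigma$ is nonaffine and lowers no cross-ratio. It is then not onto, so after a reflection it is bounded below. Theorem \ref{th:gap} and the upper bound in its proof give $E(\sigma)=1/4$.

Finally, if $\sigma$ is affine, then so is every network. The constant $1/2$ has error $1/2$, and any affine function with error at most $1/2$ has slope at most $2$ in modulus. For a target that rises from $0$ to $1$ on an interval of length $\delta$, the error is therefore at least $1/2-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:flow}]
If the criterion holds, width-one $\sigma$-networks approximate leaky-ReLU on every compact interval. Running one such network on all $d$ coordinates approximates a leaky-ReLU layer at width $d$. Approximation of continuous maps on compact sets is preserved by composition. Theorem 1 of \cite{DLJC} now gives the claim.

For the converse, take $d=1$. A smooth function $u$ on $[0,1]$ with $u'>0$ extends to a diffeomorphism of $\R$ that is the identity outside a compact set. Put $u_t=(1-t)\id+tu$. Then $u$ is the time-one flow map of the smooth field $v(\cdot,t)=(u-\id)\circ u_t^{-1}$, which has compact support. Such functions $u$ are dense among the continuous nondecreasing functions on $[0,1]$. So $\sigma$ is monotone universal, and Theorem \ref{th:main} applies.
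\end{proof}

\section{Discussion}\label{sec:disc}

First, the criterion separates activations that look alike. Softplus fails it, while GELU and SiLU satisfy it. To see this for the latter two, put $w=(\sigma')^{-1/2}$ to the right of the minimum of $\sigma$, so that $w''=-\frac12w\,S\sigma$. The function $w$ is not concave, since it tends to $+\infty$ at the minimum. It is not convex, since $w(2)<1=\lim_{x\to\infty}w(x)$. Hence $S\sigma$ takes both signs. GELU and SiLU networks of width $d$ therefore approximate all flow maps in $\R^d$. By the same replacement of layers, they inherit Hwang's bound \cite{Hwang} for leaky-ReLU: width $\max(2d_x+1,d_y)$ suffices to approximate continuous maps $\R^{d_x}\to\R^{d_y}$ on compact sets.

Next, the sign of the Schwarzian derivative cannot replace the criterion. The function $x^3$ has negative Schwarzian derivative wherever it is defined, yet it is monotone universal by Corollary \ref{co:mono}. At the rough extreme, Lemmas \ref{le:rough} and \ref{le:baire} show that every continuous strictly increasing activation with $\sigma'=0$ almost everywhere is monotone universal. Corollary \ref{co:mono} also has a formulation without networks. In the compact-open topology, the affine group is maximal among the proper closed subsemigroups of the homeomorphism group of $\R$.

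Then, Assumption \ref{as} cannot be dropped from the converse in Theorem \ref{th:main}. The soft threshold $x-\max(-1,\min(x,1))$ is affine on each interval of strict monotonicity. However, each layer can insert a plateau at any place, and continuous piecewise linear functions with slopes in $\{0,c\}$, for varying $c>0$, are dense among the continuous nondecreasing functions. We do not have a necessary and sufficient condition for activations with plateaus or turning points at intermediate values.

Finally, our lower bounds concern $d=1$. They show that the theorem of \cite{DLJC}, which covers all dimensions, fails for the five activations named there. They assert nothing about a fixed dimension $d\ge2$. The positive result is qualitative and gives no bound on the depth.

\section{Conclusion}\label{sec:conc}

For activations that turn or flatten only at their extreme values, a four-point condition decides whether feedforward networks without spare neurons can discretize all dynamical systems. An activation that moves cross-ratios in both directions can do so, however rough it is. Any other activation in this class has a worst-case error of at least $1/6$ in dimension one, which no increase in depth removes.

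\end{document}
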